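# The Minimax Cost of Verified Synthetic Data: A Majorizing Measure Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model can improve by generating responses, keeping those that a verifier accepts, and training on them. Existing analyses bound the risk of particular training rules. We determine how many verifier calls any procedure needs. The verifier reports whether a response is within $\delta$ of an unknown regression function in an arbitrary compact convex class $K$. Under an anti-concentration condition on the covariates, the minimax number of calls for prediction error $\varepsilon$ is
$$\gamma_1(K,\varepsilon)/\delta+\log N(K,\varepsilon),$$
up to constants and a remainder that depends on $K$ only through its diameter. Here $\gamma_1(K,\varepsilon)$ is Talagrand's chaining functional truncated at scale $\varepsilon$, and $N$ is the covering number. Until the error reaches order $\delta$, the bound is attained by iterated least squares on the accepted samples, with generation noise set from the observed acceptance rate. The lower bound holds for all adaptive procedures. For Gaussian covariates it also holds when covariates can be selected from a pool and reused. Its proof converts a chaining tree into a single prior that is self-similar at every level.

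**Keywords:** Synthetic data, Verification, Minimax lower bounds, Generic chaining, Self-training.

## 1 Introduction

Training a model on its own unfiltered output can degrade it (Shumailov et al., 2024). With a verifier, the same loop can improve it (Zelikman et al., 2022). The main expense then becomes the number of responses that must be generated and checked, most of which may be rejected.

Sheen and Zhou (2026) analyze this loop in Gaussian linear regression. A $d$-dimensional model is pre-trained on $n_{\rm pre}$ samples and generates $m$ responses with noise of scale $\sigma$. The verifier accepts those within $\delta$ of the truth. When $\delta\lesssim\sqrt{d/n_{\rm pre}}\lesssim\sigma$ and $m$ is large, one least squares update has excess risk of order $(d/n_{\rm pre})(\delta/\sigma)^4+d\delta\sigma/m$. Iteration contracts the first term geometrically when $\delta/\sigma$ is small.

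Their acceptance probability has order $\min(1,\delta/\sqrt{\sigma^2+d/n_{\rm pre}})$. Thus the price of an accepted sample depends on the current error, and it can fall as training proceeds. This raises three questions. What is the least total price of a given accuracy? Does ordinary verified self-training pay that price, or can one do better by exploiting rejections, reshaping the generator, or choosing easy covariates? Which property of the model class determines the answer?

We answer these questions for every convex class satisfying an anti-concentration condition. Let $K$ be the set of regression functions that remain possible after pre-training. Let $m^*(K,\delta,\varepsilon)$ be the least number of verifier calls with which some procedure attains error $\varepsilon$ throughout $K$.

**Theorem 1.1 (Informal Minimax Cost).** *For all $\delta,\varepsilon>0$, the cost $m^*(K,\delta,\varepsilon)$ is of order*
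$$
\underbrace{\frac1\delta\,\inf_{|T_n|\le 2^{2^n}}\ \sup_{f\in K}\ \sum_{n\ge0}2^n\bigl(\operatorname{dist}(f,T_n)-\varepsilon\bigr)_+}_{\text{search cost}}\;+\;\underbrace{\log N(K,\varepsilon)}_{\text{information cost}} .
$$

The search cost has a direct interpretation. Generation $n$ fits a model from $T_n$ and reaches error of order $\operatorname{dist}(f^*,T_n)$. The next generation needs about $2^n$ accepted samples, each costing about $\operatorname{dist}(f^*,T_n)/\delta$ calls. Verified self-training therefore carries out generic chaining, with one link per generation.

The main work is to show that nothing does better. Two standard arguments lose unbounded factors here. First, one acceptance at error $\rho$ can carry $\log(\rho/\delta)$ bits, so counting bits loses this logarithm. The loss is real for nonconvex classes. Second, a packing at one scale sees only the largest term of the sum.

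### 1.1 Contributions

- **A characterization for all convex classes.** We prove matching upper and lower bounds at every threshold and accuracy. No rate of entropy growth, finite dimension, or Gaussianity is assumed.
- **Optimality of verified self-training.** Least squares on accepted samples, with Gaussian generation noise, is minimax optimal until the error reaches the threshold. It needs no knowledge of its current error. Below the threshold, generating at the edge of the acceptance window is optimal.
- **Repeated sampling and covariate selection.** For Gaussian covariates, the lower bound persists when a procedure can select among $M$ covariates and query each as often as it likes. Only the remainder changes, by a factor $\log M$.

### 1.2 Related Work

**Verified self-training.** The closest work is Sheen and Zhou (2026), whose verifier we adopt and who ask for extensions to more general models and distributions. Yi et al. (2026) study verified retraining in linear regression with fixed covariate directions. Yang et al. (2025) compare budget schedules for a given update rule and find exponential growth best among those considered. Our sample sizes also grow exponentially. Feng et al. (2025) study imperfect verifiers, and Liu et al. (2026) study curricula. These works analyze specified training schemes, whereas our lower bound covers all procedures.

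**Learning with restricted feedback.** Hanneke et al. (2026) characterize realizable multiclass learning from bandit feedback up to logarithmic factors. In online regression, where each label is revealed, Attias et al. (2023) characterize cumulative loss by a tree dimension. Doron-Arad et al. (2026) bound that dimension by an entropy integral and show that the bound is not always tight. Baraniuk et al. (2017) obtain exponential error decay from one-bit measurements with adaptive thresholds. We use their idea of recentering and halving for $\varepsilon<\delta$.

**Chaining and proof techniques.** Talagrand's majorizing measure theorem identifies Gaussian suprema with $\gamma_2$ (Talagrand, 2005), and Zadik (2026) gives it a Bayesian interpretation. We use Talagrand's partitioning theorem as a black box. We also use the small-ball method (Mendelson, 2015), Maurey's sampling argument (Pisier, 1981), and the energy method for projections (Kaufman, 1968). Splitting a self-similar measure into two convolution factors is familiar from Bernoulli convolutions (Solomyak, 1995). Diakonikolas et al. (2026) prove pool lower bounds by enumerating informative queries and integrating over their labels, a device that also appears in Appendix D.

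### 1.3 Organization

Section 2 defines the problem, and Section 3 states the results. Section 4 outlines the proof. Section 5 treats pools of covariates, and Section 6 concludes. Complete proofs are in the appendices.

### 1.4 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $B(f,u)$ for the closed ball. The number $N(K,u)$ is the least size of a $u$-net contained in $K$. Logarithms are natural unless a base is shown. The positive constants $c,C$ may change between occurrences. They, and the constants in $\asymp$, depend only on $L$ in Assumption 2.1.

## 2 Problem Setting

### 2.1 Pre-Training and the Model Class

Covariates have law $P$. Pre-training supplies a set $K\subset L^2(P)$ containing the true regression function $f^*$, and an initial model $f^{\rm pre}\in K$. Let $D$ be the diameter of $K$. We fix a jointly measurable version of $(f,x)\mapsto f(x)$.

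**Assumption 2.1 (Convexity and anti-concentration).** The set $K$ is compact and convex. For some $L\ge1$, all distinct $f,f'\in K$, and all $t>0$,
$$P\bigl(|f(x)-f'(x)|\le t\|f-f'\|\bigr)\le Lt. \tag{1}$$

For linear functions, (1) holds with $L=1$ under centered Gaussian covariates of any covariance, including in infinite dimension. It holds with $L=2$ under centered log-concave covariates. It also holds with a universal $L$ under multivariate $t$ laws with at least three degrees of freedom.

### 2.2 Verified Synthetic Data

At step $j$, a procedure receives a new covariate $x_j\sim P$ and submits a response $y_j$. It then observes
$$\mathbb I_j=\mathbf 1\{|y_j-f^*(x_j)|\le\delta\}.$$
The response may depend on $x_j$, the entire past, and independent randomness. After $m$ calls, the procedure outputs a function $\hat f$. It may know $K$, $P$, $\delta$, and the target accuracy.

### 2.3 Prediction Risk and Complexity

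The excess prediction risk is $\|\hat f-f^*\|^2$. Let $m^*(K,\delta,\varepsilon)$ be the least $m$ for which some procedure satisfies
$$\mathbb P_{f}\bigl(\|\hat f-f\|\le\varepsilon\bigr)\ge 2/3\qquad\text{for every } f\in K. \tag{2}$$

A sequence of nonempty sets $T_n\subset K$, $n\ge0$, is *admissible* if $|T_n|\le2^{2^n}$. Define
$$\gamma_1(K,u)=\inf_{(T_n)\text{ admissible}}\ \sup_{f\in K}\ \sum_{n\ge0}2^n\bigl(\operatorname{dist}(f,T_n)-u\bigr)_+ .$$
Then $\gamma_1(K):=\gamma_1(K,0)$ is Talagrand's functional, with the convention that $T_0$ may have two points.

## 3 Main Results

### 3.1 The Minimax Number of Verifier Calls

Put $J=2+\log_+(\min(D,\delta)/\varepsilon)$ and
$$\mathcal M(u)=\frac{\gamma_1(K,u)}\delta+\log N(K,u),\qquad \mathrm{Rem}=\frac D\delta+J\log J .$$

**Theorem 3.1 (Minimax Cost).** *Under Assumption 2.1, for all $\delta,\varepsilon>0$,*
$$c\,\mathcal M(C\varepsilon)-C(1+D/\delta)\ \le\ m^*(K,\delta,\varepsilon)\ \le\ C\,\mathcal M(c\varepsilon)+C\,\mathrm{Rem}.$$

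The remainder does not grow with the dimension or entropy of $K$. The term $D/\delta$ is the price of one acceptance at error $D$, and $J=2$ when $\varepsilon\ge\delta$.

Convexity cannot be dropped. If $K$ is finite and satisfies (1), submitting each candidate once identifies $f^*$ with probability tending to one as $\delta\to0$. The cost then stays bounded, although $\gamma_1(K)/D$ can be arbitrarily large.

### 3.2 Verified Self-Training

Fix sets $T_n\subset K$ and put $k_n=k_02^n$, where $k_0$ is a sufficiently large integer depending on $L$. Write $p_\sigma=\mathbb P(|\sigma Z|\le\delta)$ for $Z\sim\mathcal N(0,1)$. Starting from $\hat f_{-1}=f^{\rm pre}$, generation $n\ge0$ has two steps.

1. **Generate and verify.** For $\sigma=\delta,2\delta,4\delta,\dots$, submit a batch of $\lceil4k_n/p_\sigma\rceil$ independent responses $y=\hat f_{n-1}(x)+\sigma Z$. Stop at the first batch with at least $k_n$ acceptances.
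2. **Post-train.** Let $\hat f_n$ be the least squares fit over $T_n$ to the first $k_n$ accepted samples of that batch.

**Theorem 3.2 (Cost of Verified Self-Training).** *Suppose that $K$ is compact and satisfies (1). Let each $T_n\subset K$ be nonempty, and either have at most $2^{2^n}$ elements or be the intersection of $K$ with an affine space of dimension at most $2^n$. For every $f^*\in K$ and $n\ge0$, with probability at least $0.95$,*
$$\|\hat f_n-f^*\|\le C\bigl(\operatorname{dist}(f^*,T_n)+\delta\bigr).$$
*The expected number of calls through generation $n$ is at most*
$$C2^n+\frac C\delta\Bigl(D+\sum_{j<n}2^j\operatorname{dist}(f^*,T_j)\Bigr).$$

With an optimal admissible sequence, this attains the bound of Theorem 3.1 for $\varepsilon\ge C\delta$. The affine case includes partial fine-tuning with an active set that doubles in each generation.

### 3.3 Linear Regression after Pre-Training

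In the model of Sheen and Zhou, pre-training confines $\beta^*$, with high probability, to a ball of radius $\rho\asymp\sqrt{d/n_{\rm pre}}$ in the prediction norm.

**Corollary 3.3 (Linear Regression).** *Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ with $\Sigma\succ0$, and let $K=\{x\mapsto x^\top\beta:\|\Sigma^{1/2}(\beta-\hat\beta^{\rm pre})\|_2\le\rho\}$. If $\varepsilon\le c\rho$ and $d\ge C\log\log(\rho/\varepsilon)$, then*
$$m^*(K,\delta,\varepsilon)\asymp\frac{d\rho}{\delta}+d\log\frac\rho\varepsilon .$$

Let $p=\min(1,\delta/\rho)$. If $mp\le cd$, no procedure improves the worst-case error by more than a constant factor. If $mp\ge Cd$ and $\log m\le cd$, the optimal excess risk is $\rho^2e^{-\Theta(m/d)}$. So a requirement of about $d/p$ calls is unavoidable, while the term $d\delta\sigma/m$ is specific to the training rule.

### 3.4 Tight Verification

A model with error $\delta$ can generate accepted responses with constant probability. A model with fixed positive error obtains only $O(1)$ acceptances in $O(1/\delta)$ calls. The next result says exactly when a budget of that order can turn the second model into the first.

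**Corollary 3.4 (Tight Verification).** *Under Assumption 2.1, $\delta\,m^*(K,\delta,\delta)$ stays bounded as $\delta\to0$ if and only if $\gamma_1(K)<\infty$. If $\gamma_1(K)\ge CD$, its lower and upper limits are both of order $\gamma_1(K)$.*

*In particular, consider centered Gaussian covariates with covariance eigenvalues $\lambda_j\downarrow0$, and the linear functions with $\|\beta-\hat\beta^{\rm pre}\|_2\le1$. For this class,*
$$\gamma_1(K)\asymp\Bigl(\sum_j j\lambda_j\Bigr)^{1/2}.$$

For $\lambda_j=j^{-2}\log^{-b}(j+1)$, the criterion is $b>1$. The single-scale quantity $\sup_u u\log N(K,u)$ is finite for all $b\ge0$, and the entropy integral $\int\log N(K,u)\,du$ is finite only for $b>2$. Neither can replace $\gamma_1$ in Theorem 3.1.

## 4 Proof Sketch of the Main Results

For the upper bound, the doubling rule finds a noise scale at which the accepted covariates have bounded density relative to $P$. A small-ball argument then controls least squares. We outline the lower bound.

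**Step 1: Reduce to waiting times.** Let $\bar W_k$ be the power mean of order $1/2$ of the first $k$ waiting times between acceptances. Hardy's inequality bounds $\sum_k\bar W_k$ by a constant times the total number of calls. We may therefore bound each $\bar W_k$ from below separately, conditioning on different information for each $k$.

**Step 2: Use a self-similar prior at one scale.** Suppose that $k$ function values have joint density at most $(C/u)^k$ under the prior. A count of acceptance patterns gives $\bar W_k\gtrsim u/\delta$, with no logarithmic loss. Convexity supplies such a prior, namely $\sum_j2^{-j}\xi_j$ with the $\xi_j$ drawn independently from a local packing at scale $u$.

**Step 3: Make one prior self-similar at all levels.** The functional $\gamma_1$ is witnessed by a tree whose scales vary between branches. At level $n$, let a Gaussian vector $g_n$ select the child best aligned with it. This defines a leaf $t(g_1,g_2,\dots)$. Our prior is the law of
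$$F=\sum_{j_1,j_2,\dots}2^{-(j_1+j_2+\cdots)}\,t(g_{1,j_1},g_{2,j_2},\dots).$$
Given the Gaussian vectors at all levels other than $n$, it has the form $\sum_j2^{-j}V(g_{n,j})$ required in Step 2.

**Step 4: Control cancellation.** The vector $V(g)$ averages choices made at many nodes, and averaging can shrink distances. It preserves correlation with $g$, however. We show that if distances shrink by $2^{-i}$, the entropy must grow by nearly $4^i$. The cost, which is their product, is therefore not lost. Maurey's argument shows that the relevant scale stays above $\varepsilon$.

## 5 Repeated Sampling and Covariate Selection

In practice one samples many responses per prompt and chooses which prompts to work on. A *pool procedure* sees $M\ge2$ independent covariates in advance. At each call it chooses any one of them, with repetition allowed, together with a response.

**Theorem 5.1 (Pool Lower Bound).** *Let $K$ be compact and convex, and suppose that its elements are jointly centered Gaussian under $P$. Every pool procedure that satisfies (2) with $m$ calls has*
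$$m\ge c\,\mathcal M(C\varepsilon)-C\Bigl(1+\frac{D\log M}\delta\Bigr).$$

In Corollary 3.3, for example, free choice and reuse among $e^{cd}$ covariates saves at most a constant factor.

## 6 Conclusion

The cost of learning a convex class from a tolerance verifier is governed by Talagrand's $\gamma_1$ functional, and verified self-training attains it down to the verification threshold. The result has three limitations. It counts verifier calls and not computation. It assumes an exact verifier. Condition (1) also excludes classes, such as Hölder balls, in which distinct functions agree on sets of positive probability. We leave these cases open.

---

**Organization of the appendix.** Appendix A collects tools. Appendix B proves Theorem 3.2 and the upper bound of Theorem 3.1, and Appendix C proves the lower bound. Appendix D proves Theorem 5.1. Appendix E proves the corollaries.

## A Common Tools

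Let $g$ be a standard Gaussian vector in a finite-dimensional Hilbert space. For vectors $z_1,\dots,z_Q$,
$$\Bigl(\mathbb E\max_l\langle g,z_l\rangle^2\Bigr)^{1/2}\le C\max_l\|z_l\|\sqrt{\log 2Q}. \tag{3}$$
If their pairwise distances are at least $a$, Sudakov's inequality gives $\mathbb E\max_l\langle g,z_l\rangle\ge ca\sqrt{\log Q}$.

For $r\ge4$ and $a>0$, call $2^{2^n}$ points an *$(n,a)$-family* if they lie in a ball of radius $ra$ and have pairwise distances at least $a$.

**Lemma A.1 (Partitioning theorem; Talagrand, 2005, Theorem 1.3.1).** *Let $T$ be a finite metric space. Let $\Phi_n$, $n\ge1$, be nonnegative functions on its nonempty subsets, nondecreasing under inclusion and nonincreasing in $n$. Suppose that for every $(n,a)$-family $(t_l)$ in $T$ and all nonempty $U_l\subset T\cap B(t_l,a/r)$,*
$$\Phi_n\Bigl(\bigcup_lU_l\Bigr)\ge2^na+\min_l\Phi_{n+1}(U_l).$$
*Then $\gamma_1(T)\le Cr\bigl(\Phi_1(T)+\operatorname{diam}T\bigr)$.*

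In Talagrand's notation, this is the case $\beta=\tau=1$, $\theta(n)=2^n$, and $F_n=\Phi_{n+1}$.

**Lemma A.2 (Truncated functional).** *Let $K$ be compact and $u>0$.*

(a) *The infimum defining $\gamma_1(K,u)$ is attained, and $\gamma_1(K,u)\uparrow\gamma_1(K)$ as $u\downarrow0$.*

(b) *For an optimal sequence, let $n_u$ be the first $n$ for which $T_n$ is a $2u$-net. Then*
$$\log N(K,2u)\le 2^{n_u}\le1+\frac{2\gamma_1(K,u)}u,\qquad \sup_{f\in K}\sum_{n<n_u}2^n\operatorname{dist}(f,T_n)\le3\gamma_1(K,u).$$

(c) *For $u'\ge u$, $\ \gamma_1(K,u)\le\gamma_1(K,u')+2u'\log_2N(K,u)$.*

*Proof.* (a) View each $T_n$ as a tuple in a power of $K$. Take nearly optimal sequences, extract a diagonal subsequence by compactness, and apply Fatou's lemma.

(b) If $T_n$ is not a $2u$-net, then $2^nu\le\gamma_1(K,u)$. Hence $(2^{n_u}-1)u\le2\gamma_1(K,u)$, which gives both claims.

(c) Take an optimal sequence for $u'$, and replace $T_n$ by a minimal $u$-net whenever $2^n\ge\log_2N(K,u)$. ∎

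**Lemma A.3 (Acceptance probability).** *Let $\sigma\ge\delta$ and $\Delta=f-f^*$. Write the acceptance probability of $y=f(x)+\sigma Z$ as $p_\sigma\pi_\sigma$. Then*
$$p_\sigma\ge0.68\,\delta/\sigma,\qquad \pi_\sigma\ge \exp(-\|\Delta\|^2/2\sigma^2),$$
*and an accepted covariate has density at most $1/\pi_\sigma$ relative to $P$. If $f\in K$ and (1) holds, then $\pi_\sigma\|\Delta\|\le2L\sigma$.*

*Proof.* The first bound follows from concavity of $t\mapsto\mathbb P(|Z|\le t)$. Let $b(z)=\mathbb P(|z+\sigma Z|\le\delta)$. This function is even, decreases in $|z|$, and has $b(0)=p_\sigma$. That gives the density bound.

Symmetrizing the Gaussian integral and using $\cosh\ge1$ gives $b(z)\ge p_\sigma e^{-z^2/2\sigma^2}$. Jensen's inequality then gives the lower bound on $\pi_\sigma$.

Finally, $b$ is a mixture of indicators of symmetric intervals, and $\int b=2\delta$. So (1) gives $\|\Delta\|\,\mathbb E\,b(\Delta(x))\le L\delta$. ∎

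## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 3.2

Condition on the history before generation $n$. Put $k=k_n\ge16$ and $\Delta=\hat f_{n-1}-f^*$. The batch at scale $\sigma$ uses at most $7k\sigma/\delta$ calls. Its number of acceptances is binomial, with mean between $4k\pi_\sigma$ and $5k\pi_\sigma$.

*Cost.* If $\sigma\ge\|\Delta\|$, the mean exceeds $2k$. By Chernoff's inequality, the batch fails with probability at most $e^{-k/4}\le e^{-4}$. Summing geometric series bounds the expected cost of the generation by
$$Ck(1+\|\Delta\|/\delta). \tag{4}$$

*Accepted covariates.* If $\pi_\sigma<1/30$, then $\sigma<\|\Delta\|$, and the batch succeeds with probability at most $(5e\pi_\sigma)^k\le5e\pi_\sigma2^{1-k}$. By Lemma A.3, these values of $\pi_\sigma$ sum to at most $4L$. So, except with probability $C2^{-k}$, we stop at a scale with $\pi_\sigma\ge1/30$. Given such a scale and the acceptance indicators, the $k$ retained covariates are independent with a common law $P'\le30P$.

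*Least squares.* For $f\in T_n\setminus\{f^*\}$, the set $\{|f-f^*|>\|f-f^*\|/(120L)\}$ has $P'$-measure at least $3/4$. With probability at least $1-Ce^{-ck}$, each of these sets contains at least half of the retained covariates. For finite $T_n$, this follows from Hoeffding's inequality and a union bound. In the affine case, the sets belong to a class of VC dimension at most $C2^n$, and it follows from the VC inequality.

On this event, $\|f-f^*\|\le C\|f-f^*\|_k$ for all $f\in T_n$, where $\|\cdot\|_k$ is the empirical norm. Let $t\in T_n$ be nearest to $f^*$. Every retained response is within $\delta$ of the truth, so
$$\|\hat f_n-f^*\|_k\le\|t-f^*\|_k+2\delta,\qquad \mathbb E\|t-f^*\|_k\le\sqrt{30}\,\|t-f^*\|.$$
For large $k_0$, we have thus found an event $\Omega_n$ with
$$\mathbb P(\Omega_n^c)\le4^{-n}/100,\qquad \mathbb E\bigl[\|\hat f_n-f^*\|\mathbf 1_{\Omega_n}\bigr]\le C\bigl(\operatorname{dist}(f^*,T_n)+\delta\bigr).$$
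Markov's inequality gives the error bound. Also,
$$\mathbb E\|\hat f_n-f^*\|\le C(\operatorname{dist}(f^*,T_n)+\delta)+4^{-n}D.$$
Substituting this into (4), and using $\|f^{\rm pre}-f^*\|\le D$, gives the cost bound. ∎

### B.2 The Upper Bound in Theorem 3.1

**Reaching the threshold.** Let $C_1$ be a large constant. Put $\varepsilon'=\max(\varepsilon,C_1\delta)$ and $u=\varepsilon'/C_1\ge\delta$. Run Theorem 3.2 through generation $n_u$ with the sequence of Lemma A.2(b). With probability at least $0.95$, the error is at most $3Cu\le\varepsilon'$. The expected cost is at most
$$C\bigl(1+D/\delta+\gamma_1(K,u)/\delta\bigr).$$
Abort at twenty times this number of calls. The procedure still succeeds with probability at least $0.9$. This settles the case $\varepsilon\ge C_1\delta$.

**Halving the error.** Suppose that $\hat f\in K$ and $\|\hat f-f^*\|\le\rho\le2C_1\delta$. Submit $y=\hat f(x)+\delta+U$, with $U$ uniform on $[-4\rho,4\rho]$. For $f\in K\cap B(\hat f,\rho)$, let $\operatorname{dis}(f)$ be the probability that $\mathbf 1\{|y-f(x)|\le\delta\}$ differs from the verifier's answer. The two acceptance windows have symmetric difference of length at most $2|f(x)-f^*(x)|$. Hence
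$$\operatorname{dis}(f)\le\|f-f^*\|/(4\rho).$$

Now suppose that $\|f-f^*\|\ge\rho/2$. By Chebyshev's inequality and (1), with probability at least $1/2$,
$$|f(x)-\hat f(x)|\le4\rho,\qquad |f^*(x)-\hat f(x)|\le4\rho,\qquad |f(x)-f^*(x)|\ge\rho/(8L).$$
The symmetric difference then contains an interval of length $\min(\rho/(8L),2\delta)$ between $f(x)+\delta$ and $f^*(x)+\delta$. This interval lies in the support of $y$. Hence $\operatorname{dis}(f)\ge c_1$ for a constant $c_1>0$.

Let $E(\rho)$ be the logarithm of the largest size of a $c_1\rho$-separated subset of $K$ within a ball of radius $\rho$. Choose a $c_1\rho$-net of $K\cap B(\hat f,\rho)$ with at most $e^{E(\rho)}$ points, and minimize empirical disagreement over it. Some net point has $\operatorname{dis}\le c_1/4$. By Hoeffding's inequality, for any $j\ge1$, a batch of $C(E(\rho)+\log(j+1))$ calls gives error at most $\rho/2$, except with probability $1/(20j^2)$.

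Let $J'\le CJ$ be the least nonnegative integer with $2^{J'}\varepsilon\ge\min(D,C_1\delta)$. Apply the halving step with $\rho=2^j\varepsilon$ for $j=J',\dots,1$. The total failure probability, including the first phase, is below $1/3$.

**Summing the entropies.** It remains to show that $\sum_{j\le J'}E(2^j\varepsilon)\le C\log N(K,c\varepsilon)$. Let $S_j$ attain $E(2^j\varepsilon)$, and restrict $j$ to one residue class modulo a large constant $q$. Form the sums $\sum_j2^{-j/2}s_j/3$ with $s_j\in S_j$, and give the remaining weight to $f^{\rm pre}$. These points lie in $K$ by convexity. If two of them last differ at index $j$, their distance is at least
$$\frac{2^{j/2}\varepsilon}3\Bigl(c_1-2\sum_{i\ge1}2^{-qi/2}\Bigr)\ge\frac{c_1\varepsilon}6 .$$
So each residue class contributes at most $\log N(K,c_1\varepsilon/13)$. ∎

## C Proof of the Lower Bound

Fix a procedure that satisfies (2) with $m$ calls, and put $\bar\varepsilon=\max(\varepsilon,\delta)$. Every prior below is supported on the convex hull of finitely many elements of $K$.

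### C.1 Waiting Times

Continue the procedure forever after step $m$ by submitting $\hat f(x)+\bar\varepsilon Z$ on new covariates. Let $W_i$ be the number of calls after the $(i-1)$st acceptance, up to and including the $i$th. Define
$$\bar W_k=\Bigl(\frac1k\sum_{i\le k}\sqrt{W_i}\Bigr)^2,\qquad A_k(f)=\delta\,\mathbb E_f\bigl[\bar W_k\mathbf 1\{\|\hat f-f\|\le\varepsilon\}\bigr].$$
For a prior $\mu$ on $K$ and independent $x_1,\dots,x_k\sim P$, let
$$\psi_t=\sup_{y\in\mathbb R^k}\mu\bigl\{f:|f(x_i)-y_i|\le t\text{ for all }i\le k\bigr\}.$$

**Lemma C.1 (Waiting time bounds).**

(a) *For every $f\in K$ and integer $k'\ge0$, $\ \sum_{k\le k'}A_k(f)\le4m\delta+12k'\bar\varepsilon$.*

(b) *If $\mathbb E\psi_\delta\le(\delta/a)^k$, then $\int A_k\,d\mu\ge a/72$.*

*Proof.* (a) Hardy's inequality gives $\sum_{k\le k'}\bar W_k\le4\sum_{i\le k'}W_i$. If $\|\hat f-f\|\le\varepsilon$, then by Lemma A.3 each call after step $m$ is accepted with probability at least $\delta/(3\bar\varepsilon)$. The conditional mean of $\sum_{i\le k'}W_i$ is then at most $m+3k'\bar\varepsilon/\delta$.

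(b) Draw $f\sim\mu$ and fix positive integers $w_1,\dots,w_k$. Condition on all covariates and all randomness of the procedure. The event $(W_1,\dots,W_k)=w$ specifies every answer through the $k$th acceptance. It therefore specifies the responses at the times $w_1+\dots+w_i$, and $f$ must be within $\delta$ of these $k$ responses. The times are deterministic, so their covariates are independent draws from $P$. Thus
$$\mathbb P\bigl((W_1,\dots,W_k)=w\bigr)\le(\delta/a)^k. \tag{5}$$
For $z>0$, the number of $w$ with $\sum_i\sqrt{w_i}\le k\sqrt z$ is at most
$$e^k\Bigl(\sum_{j\ge1}e^{-\sqrt{j/z}}\Bigr)^k\le(2ez)^k.$$
Taking $z=a/(36\delta)$ gives $\mathbb P(\bar W_k\le z)\le1/6$. By (2), with probability at least $1/2$ the procedure succeeds and $\bar W_k>z$. ∎

### C.2 Self-Similar Priors

**Lemma C.2 (Cost of a self-similar prior).** *Let $u>0$ and let $q\ge2$ be an integer. Let $\xi_1,\xi_2,\dots$ be i.i.d. in a finite subset of $K$ of diameter at most $2^{q-2}u$. Suppose that a set $S$ satisfies*
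$$\mathbb P(\xi_1\in S)=p>0,\qquad\sup_b\mathbb P\bigl(\xi_1\in B(b,u)\mid\xi_1\in S\bigr)\le e^{-h}.$$
*Then $F=\sum_{j\ge1}2^{-j}\xi_j$ satisfies $\mathbb EA_k(F)\ge cp^2u$ for all $1\le k\le hp/(8q)$.*

*Proof.* **Conditioning.** Consider the progressions $\{1+q\ell:\ell\ge0\}$ and $\{2+q\ell:\ell\ge0\}$. Mark an index $j$ in either of them if $\xi_j\in S$. Let $\mathcal E$ be the event that, in each progression, the marked indices $j_0<j_1<\cdots$ satisfy
$$j_i\le2+2qi/p\qquad\text{for all }i\ge0.$$
The first index of a progression is marked with probability $p$. The later gaps are i.i.d. with mean $q/p$. Their running averages form a reversed martingale, so they all stay at most $2q/p$ with probability at least $1/2$. Hence $\mathbb P(\mathcal E)\ge p^2/4$.

Condition on a marking in $\mathcal E$ and on all unmarked $\xi_j$. Then $F=F_0+F_1+F_2$, where $F_0$ is fixed and $F_1,F_2$ are the independent sums over the marked indices of the two progressions. The marked terms are i.i.d. with the law of $\xi_1$ given $\xi_1\in S$.

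**Small balls.** Fix a point $v$ in the range of $\xi_1$. Marked indices in one progression are at least $q$ apart, so
$$\Bigl\|\sum_{i'>i}2^{-j_{i'}}(\xi_{j_{i'}}-v)\Bigr\|\le2^{-j_i}u/2 .$$
Suppose that $F_1\in B(b,2^{-j_I}u/2)$. Then for each $i\le I$, the term $\xi_{j_i}$ lies in a ball of radius $u$ determined by the earlier terms. This event has probability at most $e^{-h(I+1)}$.

For $0<\rho\le u/8$, take $I=\lfloor\frac p{2q}\log_2\frac u{8\rho}\rfloor$, so that $\rho\le2^{-j_I}u/2$. With $\alpha=hp/(2q)$, we obtain
$$\sup_b\mathbb P\bigl(F_1\in B(b,\rho)\bigr)\le(8\rho/u)^\alpha. \tag{6}$$
This bound is trivial for larger $\rho$, and it also holds for $F_2$. Let $F_l'$ be an independent copy of $F_l$. Since $k\le\alpha/2$, integration gives
$$\mathbb E\|F_l-F_l'\|^{-k}\le2(8/u)^k,\qquad l=1,2. \tag{7}$$

**Projection.** Fix $x_1,\dots,x_k$ and $t>0$. Let $Y_l=(F_l(x_i))_{i\le k}$ and $\chi_l=\mathbb P(\|Y_l-Y_l'\|_\infty\le t)$. Partition $\mathbb R^k$ into half-open cubes of side $t$. If $\|Y_1+Y_2-y\|_\infty\le t$, the cubes containing $Y_1$ and $y-Y_2$ differ by one of $3^k$ shifts. Apply the Cauchy–Schwarz inequality to the cube probabilities for each shift. For the conditional law of $F$, this gives
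$$\psi_t\le3^k\sqrt{\chi_1\chi_2}. \tag{8}$$

The difference $F_l-F_l'$ lies in $K-K$. For $t=\delta$, averaging over the covariates and using (1) and (7) gives $\mathbb E\chi_l\le2(8L\delta/u)^k$. Hence $\mathbb E\psi_\delta\le(48L\delta/u)^k$. Apply Lemma C.1(b) to the conditional law, and then average over $\mathcal E$. ∎

### C.3 A Single-Scale Bound

**Lemma C.3 (Entropy bound).** *Let $\eta=C_2\bar\varepsilon$ for a sufficiently large constant $C_2\ge2$, and put $H=\log N(K,\eta)$. Then $\eta H\le C(m\delta+D)$.*

*Proof.* Let $\rho\ge\eta$. Take any subset of $K\cap B(f,2\rho)$ with pairwise distances greater than $\rho$, and write its size as $e^h$. Apply Lemma C.2 to the uniform law on this set, with $p=1$, $u=\rho/2$, and $q=5$. For $k'=\lfloor h/40\rfloor$, Lemma C.1(a) gives
$$c\rho k'\le4m\delta+12k'\bar\varepsilon.$$
For large $C_2$, it follows that $h\le40+Cm\delta/\rho$. Therefore
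$$\log N(K,\rho)\le\log N(K,2\rho)+40+Cm\delta/\rho.$$
Sum over $\rho=2^j\eta<D$. ∎

From now on, $T\subset K$ is an $\eta$-net of size $e^H$, and Gaussian vectors are standard on $\operatorname{span}T$. Lemmas C.1(a) and C.3 give
$$\sum_{k\le H}A_k(f)\le C(m\delta+D)\qquad\text{for all } f\in K. \tag{9}$$

### C.4 Averages of Gaussian Choices

**Lemma C.4 (Averaging preserves complexity).** *For each $c_0>0$ there are $\theta\in(0,1)$ and $C_0$, depending only on $c_0$, with the following property. Let $(\nu_\omega)$ be a countable family of positive weights summing to one. For each $\omega$, let $v_\omega:\operatorname{span}T\to T$ take at most $2^\kappa$ values, lying in a set of diameter at most $R_\omega$, and satisfy*
$$\mathbb E\langle g,v_\omega(g)\rangle\ge c_0R_\omega\sqrt\kappa .$$
*Put $V=\sum_\omega\nu_\omega v_\omega$ and $R=\sum_\omega\nu_\omega R_\omega<\infty$. Assume that $V$ has finite range, $C_0\le\kappa\le2H$, and $R\sqrt\kappa\ge C_0\eta\sqrt H$.*

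*Write $u_i=2^{-i}R$ and $h_i=\theta4^i\kappa/i^4$. Then there are an $i\ge1$ with $u_i\ge\eta$ and a set $S$ such that*
$$\mathbb P(V(g)\in S)\ge\theta/i^2,\qquad\sup_b\mathbb P\bigl(V(g)\in B(b,u_i)\mid V(g)\in S\bigr)\le e^{-h_i/2}.$$

*Proof.* Put $v_0=V(0)$ and $\zeta=\eta\sqrt H/(R\sqrt\kappa)\le1/C_0$. The convex set $K'=v_0+2(K-K)$ contains $K$. It has the $4\eta$-net $T'=v_0+2(T-T)$, of size at most $e^{2H}$. Let $\Pi$ be a nearest-point map onto $T'$.

**Step 1: Scales below $\eta$ contribute little.** We claim that
$$\mathbb E|\langle g,V(g)-\Pi V(g)\rangle|\le C\sqrt\zeta\,R\sqrt\kappa. \tag{10}$$
Independently of $g$, draw $\omega_1,\dots,\omega_Q$ i.i.d. from the law $\nu_\omega(R+R_\omega)/(2R)$. Define
$$V'(g)=v_0+\frac1Q\sum_{j\le Q}\frac{2R}{R+R_{\omega_j}}\bigl(v_{\omega_j}(g)-v_{\omega_j}(0)\bigr).$$
Each summand lies in $2(K-K)$, has norm at most $2R$, and has mean $V(g)-v_0$ given $g$. Hence $V'\in K'$ and $\mathbb E[\|V'-V\|\mid g]\le2R/\sqrt Q$. Since $\mathbb E[V'\mid g]=V$,
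$$\mathbb E|\langle g,V-\Pi V\rangle|\le\mathbb E|\langle g,V'-\Pi V'\rangle|+\mathbb E|\langle g,\Pi V'-\Pi V\rangle|.$$

Given the $\omega_j$, the vector $V'-\Pi V'$ takes at most $2^{Q\kappa}$ values, each of norm at most $4\eta$. By (3), the first term is at most $C\eta\sqrt{Q\kappa}$.

For the second term, let $\Lambda(g)$ be the maximum of $|\langle g,z-z'\rangle|/\|z-z'\|$ over distinct $z,z'\in T'$. By (3), $\mathbb E\Lambda\le C\sqrt H$. Conditioning on $g$ bounds the second term by $C\sqrt H(8\eta+2R/\sqrt Q)$. The choice $Q=\lceil R\sqrt H/(\eta\sqrt\kappa)\rceil$ proves (10).

**Step 2: Some larger scale has high entropy.** Let $I$ be the last index with $u_I\ge\eta$. For $C_0$ large in terms of $\theta$, we have $I\ge1$, and $h_i\ge\max(1,2\log(i^2/\theta))$ for all $i$. Let $\mu$ be the law of $V(g)$, and set
$$S_i=\{v:\mu(B(v,2u_i))\le e^{-h_i}\}.$$
Any ball of radius $u_i$ that meets $S_i$ has mass at most $e^{-h_i}$. So it suffices to find $i\le I$ with $\mu(S_i)\ge\theta/i^2$.

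Suppose that there is none. Let $G$ be the set of values of $V$ outside $\bigcup_{i\le I}S_i$. Then $\mu(G)\ge1-2\theta$. Points of $G$ more than $4u_i$ apart are centers of disjoint balls of mass greater than $e^{-h_i}$. Hence $G$ has a $4u_i$-net of size at most $e^{h_i}$.

For $v\in G$, pass from $v_0$ through the nearest points to $v$ in these nets, and end at $\Pi v$. The $i$th link has length at most $12u_i$. It has at most $e^{5h_i}$ possible values, because $h_{i-1}\le4h_i$. The last link has length at most $8u_I<16\eta$ and at most $e^{h_I+2H}$ possible values. By (3),
$$\mathbb E\sup_{v\in G}|\langle g,\Pi v-v_0\rangle|\le C\sum_{i\le I}u_i\sqrt{h_i}+C\eta\sqrt H\le C(\sqrt\theta+\zeta)R\sqrt\kappa. \tag{11}$$

Applying (3) to each $v_\omega$ and using Minkowski's inequality gives $(\mathbb E\langle g,V-v_0\rangle^2)^{1/2}\le CR\sqrt\kappa$. Therefore
$$\mathbb E\bigl[|\langle g,V-v_0\rangle|\mathbf 1\{V\notin G\}\bigr]\le C\sqrt\theta\,R\sqrt\kappa. \tag{12}$$
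Combining (10), (11), and (12), we get
$$c_0R\sqrt\kappa\le\mathbb E\langle g,V-v_0\rangle\le C(\sqrt\theta+\sqrt\zeta)R\sqrt\kappa,$$
with $C$ universal. This is a contradiction if $\theta$ is chosen small and then $C_0$ is chosen large. ∎

### C.5 The Multiscale Prior

**Proposition C.5.** $\gamma_1(K,\eta)\le C(m\delta+D)$.

*Proof.* Since $T$ is an $\eta$-net, $\gamma_1(K,\eta)\le\gamma_1(T)$. If $|T|<4$, this is at most $D$. Otherwise, let $n^*$ be the largest $n$ with $2^{2^n}\le|T|$. Then $2^{n^*}\le2H$. Fix a sufficiently large universal $r\ge4$.

**Step 1: A tree.** Consider rooted trees with internal nodes at levels up to $n^*$ and leaves at level $n^*+1$, labeled by points of $T$. A node at level $n$ is one of two kinds:

- It has scale $0$ and one child.
- It has scale $a>0$ and one child for each point $t_l$ of an $(n,a)$-family in $T$. All leaves below child $l$ lie in $B(t_l,a/r)$.

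The *value* of a tree is the minimum over its branches of $\sum_n2^na_n$, where $a_n$ is the scale at level $n$. All scales are at most $D$.

Let $\Phi_n(U)$ be the supremum of the values of trees rooted at level $n$ with leaves in $U$. Set $\Phi_n=0$ for $n>n^*$. Adding a root of scale $0$ shows that $\Phi_n\ge\Phi_{n+1}$. Joining trees under a root of scale $a$ gives the growth condition of Lemma A.1, which is vacuous for $n>n^*$. So we may fix a tree, rooted at level $1$, whose value $\mathcal V$ satisfies
$$\gamma_1(T)\le C(\mathcal V+D). \tag{13}$$

**Step 2: Gaussian choices.** Given $g_1,\dots,g_{n^*}$, descend from the root. At a branching node of level $n$, take the child that maximizes $\langle g_n,t_l\rangle$, breaking ties in a fixed order. Let $t(g_1,\dots,g_{n^*})$ be the leaf reached.

Fix all arguments except $g_n$. The earlier arguments determine the node at level $n$, say of scale $a$. The later ones determine a leaf $z_l\in B(t_l,a/r)$ below each child. Thus $g_n\mapsto t$ takes at most $2^{2^n}$ values, lying in a set of diameter at most $3ra$. By Sudakov's inequality and (3), for large $r$,
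$$\mathbb E\langle g_n,t\rangle\ge\mathbb E\max_l\langle g_n,t_l\rangle-\mathbb E\max_l\langle g_n,t_l-z_l\rangle\ge c_0(3ra)2^{n/2}, \tag{14}$$
with $c_0$ universal. At a node of scale $0$, the map is constant and the correlation is $0$.

**Step 3: The prior.** Take independent Gaussian vectors $g_{n,j}$ for $n\le n^*$ and $j\ge1$. Define
$$F=\sum_{j_1,\dots,j_{n^*}\ge1}2^{-(j_1+\dots+j_{n^*})}\,t(g_{1,j_1},\dots,g_{n^*,j_{n^*}}).$$
This is a convex combination of points of $T$, so $F\in K$.

Fix $n$, and let $\mathcal G_n$ be generated by the $g_{n',j}$ with $n'\ne n$. Given $\mathcal G_n$,
$$F=\sum_{j\ge1}2^{-j}V(g_{n,j}),\qquad V=\sum_\omega\nu_\omega v_\omega .$$
Here $\omega=(j_{n'})_{n'\ne n}$ and $\nu_\omega=\prod_{n'\ne n}2^{-j_{n'}}$. Each $v_\omega$ is one of the finitely many maps of Step 2, at a node of some scale $a_\omega$.

Put $R_\omega=3ra_\omega$ and $R_n=\sum_\omega\nu_\omega R_\omega\le3rD$. The sum $\sum_n2^nR_n/(3r)$ is a weighted average of branch sums. Therefore, for every realization,
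$$\sum_{n\le n^*}2^nR_n\ge\mathcal V. \tag{15}$$

**Step 4: The cost of one level.** Condition on $\mathcal G_n$ and put $\kappa=2^n$. Suppose first that $\kappa\ge C_0$ and $R_n\sqrt\kappa\ge C_0\eta\sqrt H$. By (14), Lemma C.4 applies and supplies an index $i$.

Apply Lemma C.2 with $u=2^{-i}R_n$, $q=i+2\le3i$, $p\ge\theta/i^2$, and $h=h_i/2$. It gives
$$\mathbb E[A_k(F)\mid\mathcal G_n]\ge\frac{c\,2^{-i}R_n}{i^4}\qquad\text{for }1\le k\le k^*:=\frac{\theta^24^i\kappa}{48\,i^7}.$$
Since $u\ge\eta$, the balls of radius $u$ around the points of $T$ cover $K$. Hence $e^{H-h}\ge1$, and so $k^*\le h\le H$.

Also, $k^*\ge2c_2\kappa$ for a universal $c_2>0$. Enlarging $C_0$, we may assume $k^*\ge2$. There are then at least $k^*/4$ integers in $[k^*/2,k^*]$. It follows that
$$\sum_{c_2\kappa\le k\le H}\Bigl(\frac\kappa k\Bigr)^{1/4}\mathbb E[A_k(F)\mid\mathcal G_n]\ge\frac{c\,\kappa^{1/4}(k^*)^{3/4}2^{-i}R_n}{i^4}\ge c\,\kappa R_n\frac{2^{i/2}}{i^{10}}\ge c\,\kappa R_n .$$
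Including the two excluded cases, we have for every realization
$$2^nR_n\le C\sum_{c_22^n\le k\le H}\Bigl(\frac{2^n}k\Bigr)^{1/4}\mathbb E[A_k(F)\mid\mathcal G_n]+C\eta\sqrt{2^nH}+CD\,\mathbf 1\{2^n<C_0\}.$$

**Step 5: Summation.** Take expectations and sum over $n\le n^*$. For each $k$, the weights $(2^n/k)^{1/4}$ with $c_22^n\le k$ have bounded sum. By (15), (9), and Lemma C.3,
$$\mathcal V\le C\,\mathbb E\sum_{k\le H}A_k(F)+C\eta H+CD\le C(m\delta+D).$$
Together with (13), this proves the proposition. ∎

### C.6 Completion of the Proof of Theorem 3.1

Choose $f$ uniformly from a maximal subset of $K$ with pairwise distances greater than $2\varepsilon$. This set has at least $N(K,2\varepsilon)$ points. Given the covariates and the internal randomness, the procedure has at most $2^m$ outputs, and each succeeds for at most one point. So (2) gives
$$\log_2N(K,2\varepsilon)\le m+1 .$$
If $\varepsilon\ge\delta$, this and Proposition C.5 prove the lower bound. If $\varepsilon<\delta$, then $\eta=C_2\delta$, and Lemma A.2(c) gives
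$$\gamma_1(K,2\varepsilon)\le\gamma_1(K,\eta)+2\eta(m+1)\le C(m\delta+D+\delta).$$
In both cases, $\mathcal M(C_2\varepsilon)\le C(m+1+D/\delta)$. ∎

## D Proof of Theorem 5.1

Put $s=\lceil\log M\rceil$. In defining the $W_i$, count only the first acceptance on each covariate. After step $m$, continue on new covariates as before. Lemma C.1(a) is unchanged. We modify Lemmas C.1(b) and C.2.

**Waiting times.** Assume that
$$\mathbb E\psi_t^s\le(t/a)^{ks}\qquad\text{for all }t>0. \tag{16}$$
Let $\psi_*=\liminf_{j\to\infty}(j/2)^k\psi_{1/j}$. Under $\mu$, the vector $(f(x_i))_{i\le k}$ has density at most $\psi_*$. To see this, convolve its law with the uniform law on $[-1/j,1/j]^k$ and pass to the weak limit. By Fatou's lemma, $\mathbb E\psi_*^s\le(2a)^{-ks}$.

Fix $w$, all covariates, and the internal randomness. For $z\in\mathbb R^k$, simulate the procedure as follows. Answer repeated calls on the $i$th accepted covariate as if its true value were $z_i$. Accept any other call exactly at the times $w_1+\dots+w_i$. Discard $z$ if a call at one of these times uses an already accepted covariate.

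The simulation produces a tuple $\mathbf x(z)$ of $k$ distinct covariates and responses $y_i(z_1,\dots,z_{i-1})$. By Fubini's theorem, the set
$$E=\{z:|z_i-y_i(z_1,\dots,z_{i-1})|\le\delta\text{ for all }i\le k\}$$
has volume at most $(2\delta)^k$. If $f$ produces the waiting times $w$, then $f(\mathbf x(z))=z$ for some $z\in E$.

Partition $E$ according to $\mathbf x(z)$. This bounds the prior probability of $w$ by $(2\delta)^k\max_{\mathbf x}\psi_*(\mathbf x)$. The maximum runs over a fixed collection of at most $M^k$ index tuples, because $w$ determines the indices used after step $m$. Its expectation is at most $M^{k/s}(2a)^{-k}$. So (5), and hence Lemma C.1(b), holds with $a/e$ in place of $a$.

**Self-similar priors.** We verify (16) in the proof of Lemma C.2 under the extra condition $hp\ge12q^2s$, that is, $\alpha\ge6qs$.

Let $\Delta_1,\dots,\Delta_s$ be independent copies of $F_1-F_1'$. They have norm at most $R'=2^{q-2}u$ and satisfy (6). Let $\rho_j$ be the distance from $\Delta_j$ to the span of its predecessors. If $\rho_j\le\rho\le u/32$, then $\Delta_j$ lies in one of at most $(3R'/\rho)^s$ balls of radius $2\rho$ determined by those predecessors. Thus
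$$\mathbb P(\rho_j\le\rho\mid\Delta_1,\dots,\Delta_{j-1})\le(12\cdot2^q)^s(16\rho/u)^{\alpha-s}\le(32\rho/u)^{\alpha/2}.$$
Since $k\le\alpha/4$, the conditional mean of $\rho_j^{-k}$ is at most $2(32/u)^k$.

For fixed $\Delta_1,\dots,\Delta_s$ and $x\sim P$, the value $\Delta_j(x)$ is Gaussian with standard deviation $\rho_j$ given the earlier values. Hence
$$\mathbb E\chi_1^s\le\mathbb E\prod_{j\le s}(t/\rho_j)^k\le(64t/u)^{ks}.$$
The same bound holds for $\chi_2$. By (8) and the Cauchy–Schwarz inequality, (16) holds with $a=u/192$.

**Conclusion.** In Lemma C.3, the extra condition holds unless $h<300s$. That proof therefore gives $\eta H\le C(m\delta+sD)$.

In Step 4 of Proposition C.5, we have $hp/q^2\ge c4^i\kappa/i^8\ge c\kappa$. So the extra condition holds when $2^n\ge Cs$, and the remaining levels contribute at most $CsD$. The rest of Appendix C applies with $sD$ in place of $D$. ∎

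## E Proofs of the Corollaries

### E.1 Proof of Corollary 3.3

The class is isometric to a Euclidean ball of radius $\rho$ in $\mathbb R^d$. For $u\le\rho$, volume comparison gives
$$d\log(\rho/u)\le\log N(K,u)\le d\log(3\rho/u).$$
Using optimal nets as the $T_n$ gives $\gamma_1(K)\le C\rho\sum_n2^n2^{-2^n/d}\le Cd\rho$.

Conversely, choose $n$ with $d/2<2^n\le d$. Then no admissible $T_n$ is a $\rho/4$-net, so $\gamma_1(K,u)\ge d\rho/16$ for $u\le\rho/8$. Apply Theorem 3.1. The condition on $d$ absorbs both remainders. ∎

### E.2 Proof of Corollary 3.4

By Lemma A.2(b), $\delta\log N(K,c\delta)\le\delta+C\gamma_1(K)$. Theorem 3.1 and Lemma A.2(a) therefore give
$$c\gamma_1(K)-CD\le\liminf_{\delta\to0}\delta\,m^*(K,\delta,\delta)\le\limsup_{\delta\to0}\delta\,m^*(K,\delta,\delta)\le C(\gamma_1(K)+D).$$
This proves the first two claims.

The last claim is a form of Talagrand's ellipsoid theorem, and we include a proof. The class is isometric to $\{z\in\ell_2:\sum_jz_j^2/\lambda_j\le1\}$. Put $\Lambda=(\sum_jj\lambda_j)^{1/2}$. Let $b_k(z)$ be the norm of the block of coordinates $2^k\le j<2^{k+1}$.

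*Upper bound.* Assume that $0<\Lambda<\infty$. The Cauchy–Schwarz inequality gives $\sum_k2^kb_k(z)\le C\Lambda$. Define
$$\rho_n(z)=4^{-n}\Lambda+\sum_k\min(1,4^{k-n})\,b_k(z).$$
Then $\sum_n2^n\rho_n(z)\le C\Lambda$.

The set $\{\rho_n\le\rho\}$ is covered by $e^{C2^n}$ balls of radius $2\rho$: discard the blocks $k\ge n$, and cover each block $k<n$ to accuracy $2^{k-n}\rho$. Only $C(n+1)$ dyadic values of $\rho$ are needed. So there is an admissible sequence with $\operatorname{dist}(z,T_{n+n_0})\le C\rho_n(z)$ for a constant $n_0$. Since $D\le2\Lambda$, this gives $\gamma_1(K)\le C\Lambda$.

*Lower bound.* Choose finitely many radii $b_k$ with $\sum_kb_k^2/\lambda_{2^{k+1}-1}\le1$. Draw block $k$ of $z$ uniformly from the ball of radius $b_k$. For any admissible sequence,
$$\mathbb P\bigl(\operatorname{dist}(z,T_n)<b_n/4\bigr)\le2^{2^n}4^{-2^n}\le1/2.$$
Hence $\gamma_1(K)\ge\sum_n2^nb_n/8$. Optimizing over the radii gives $\gamma_1(K)\ge c\Lambda$. ∎
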